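\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\ZZ{\mathbb Z}
\def\EE{\mathbb E}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\def\cum{\operatorname{cum}}
\def\Id{\mathrm{Id}}
\def\tv{d_{\mathrm{TV}}}
\def\DFT{\widetilde{\mathbf X}}
\def\convinp{\stackrel{P}{\longrightarrow}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}[section]

\title{Skip-sampling for arbitrary statistics:\\ necessary and sufficient conditions for consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skip-sampling, due to McElroy and Politis, estimates a sampling distribution by recomputing a statistic on interlaced subvectors, of length $b$, of the Discrete Fourier Transform (DFT) of $T$ observations. Its consistency is known under two hypotheses on the recomputed statistics: that they have the correct limit law, and that they are asymptotically independent. For a class of linear and nonlinear time series with $p>2$ moments, we show that the second hypothesis can be dropped, for every measurable statistic, when $b\le T^{1-2/p-\epsilon}$. If also $b=o(T^{2/3})$, skip-sampling is consistent if and only if the statistic has the same limit law under Whittle's model of independent Gaussian ordinates as it has under the data. Both exponents are optimal.
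\end{abstract}

\section{Introduction}

Politis and Romano (1994) showed that subsampling a mixing time series in the time domain is consistent for any statistic that has a limit law; see also Politis et al.\ (1999). The dependence condition in their theorem concerns the process alone, so it need not be checked anew for each statistic.

Resampling in the frequency domain goes back to Hurvich and Zeger (1987) and Franke and H\"ardle (1992), and its theory has been developed one class of statistics at a time. Dahlhaus and Janas (1996) treated ratio statistics, and Kirch and Politis (2011) treated partial sums. Subba Rao (2018), Meyer et al.\ (2020) and Yu et al.\ (2023) gave methods that capture the tri-spectrum term in the variance of a spectral mean. Extensions to spatial and functional data are due to Bera et al.\ (2025) and Rademacher et al.\ (2026).

McElroy and Politis (2022), hereafter MP, proposed {\it skip-sampling} as a frequency domain counterpart of subsampling. The DFT of $T=bq$ observations is divided into $q$ interlaced vectors of length $b$, and the statistic is recomputed on each. Their Theorem 1 proves consistency for a general statistic, but it assumes that the recomputed statistics have the correct limit law and are asymptotically independent. These hypotheses do not follow from limit theory for a fixed number of DFT ordinates (Brillinger, 1981; Lahiri, 2003; Peligrad and Wu, 2010), because $b$ grows with $T$. Results on the empirical distribution of single ordinates (Freedman and Lane, 1980; Shao and Wu, 2007) correspond to $b=1$.

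This paper replaces the two hypotheses by a condition on the process, and obtains criteria that are both necessary and sufficient. The condition requires $p>2$ moments, weak dependence and a small amount of smoothness in the law of the process. The statistic may be any measurable function of the DFT, phases included. There are three main results.
\begin{itemize}
\item If $b\le T^{1-2/p-\epsilon}$, the skip-sampling distribution concentrates around its mean, uniformly over all statistics. The independence hypothesis is therefore not needed (Theorem \ref{thm:conc}).
\item If also $b=o(T^{2/3})$, skip-sampling estimates the law of the statistic under Whittle's model. It is consistent exactly when that law has the correct limit (Theorem \ref{thm:whittle}).
\item The exponent $1-2/p$ cannot be raised. The condition $b=o(T^{2/3})$ is necessary for every process in the class that has all its moments and a nonvanishing tri-spectrum term (Theorem \ref{thm:sharp}).
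\end{itemize}
In particular, concentration persists for subsample sizes at which the Gaussian approximation is false.

Section \ref{se:setup} describes the construction and the class of processes. The main results are in Section \ref{se:main}, and Section \ref{se:examples} applies them to spectral means and ratio statistics.

\section{Problem setup}
\label{se:setup}

We observe $X_1,\ldots,X_T$ from a strictly stationary series with autocovariances $\gamma_h$ and spectral density $f(\lambda)=\sum_h\gamma_he^{-ih\lambda}$. Put
\[
d_T(\lambda)=T^{-1/2}\sum_{t=1}^TX_te^{-it\lambda},\qquad R_n=\{[n/2]-n+1,\ldots,[n/2]\}.
\]
The DFT vector is $\DFT=(d_T(2\pi\ell/T))_{\ell\in R_T}$.

We write $|\cdot|$ for the Euclidean norm of the entries of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\tv$ for the total variation distance between laws. The letter $N$ denotes a standard normal vector independent of everything else.

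\subsection{Skip-samples as folded series}

Let $T=bq$. For $j=1,\ldots,q$, the $j$th {\it skip-sample} is
\[
\DFT^{(j)}=\big(d_T(2\pi(\ell q+j)/T)\big)_{\ell\in R_b}\in\CC^b .
\]
For $z\in\CC^b$, let $y_s=b^{-1/2}\sum_{\ell\in R_b}z_\ell e^{2\pi i\ell s/b}$ be its inverse DFT, which has period $b$ in $s$. The map $z\mapsto(y_1,\ldots,y_b)$ is unitary, and for $z=\DFT^{(j)}$ it gives
\begin{equation}
\label{eq:fold}
y_s=q^{-1/2}\sum_{t\equiv s}X_te^{-2\pi ijt/T}.
\end{equation}
The sum runs over the $q$ times $t\in\{1,\ldots,T\}$ that are congruent to $s$ modulo $b$. We call this set {\it column} $s$.

Identify $\CC^b$ with $\RR^{2b}$ and write $\DFT^{(j)}=\sum_{t=1}^TX_te_{j,t}$. Then $|e_{j,t}|=q^{-1/2}$, and in the coordinates (\ref{eq:fold}) the vector $e_{j,t}$ has a single nonzero complex entry. The full DFT is an isometry, so its adjoint is a contraction:
\begin{equation}
\label{eq:bessel}
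\sum_{t=1}^T\Big(\sum_{j=1}^qe_{j,t}\cdot w_j\Big)^2\le\sum_{j=1}^q|w_j|^2,\qquad w_j\in\RR^{2b}.
\end{equation}

\begin{Definition}
A pair $(j,k)$ is {\rm good} if $n_1j+n_2k$ is at distance at least $\sqrt q$ from $q\ZZ$ for all integers with $1\le|n_1|+|n_2|\le3$. An index is good if it belongs to a good pair.
\end{Definition}

Each of these finitely many conditions excludes $O(q^{3/2})$ pairs. Hence all but a fraction $O(q^{-1/2})$ of the pairs, and of the indices, are good. If $n$ is at distance at least $\sqrt q$ from $q\ZZ$ and $I\subset\{1,\ldots,T\}$ is an interval, summing a geometric series gives
\begin{equation}
\label{eq:geom}
\Big|\sum_{t\in I,\ t\equiv s}e^{2\pi int/T}\Big|\le\sqrt q .
\end{equation}

\subsection{The class of processes}

The mixing coefficient $\beta(n)$ of a stationary sequence $\{S_t\}$ is the total variation distance between the joint law of $(S_t)_{t\le0}$ and $(S_t)_{t\ge n}$ and the product of their laws.

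\medskip
\noindent{\bf Assumption (C)}: $X_t=\mu+\sum_{n\in\ZZ}\psi_n\xi_{t-n}$, where $\sum_n(1+|n|)|\psi_n|<\infty$, $\EE\xi_0=0$, and $\EE|\xi_0|^p<\infty$ for some $p>2$. The spectral density $f$ is everywhere positive. There is a strictly stationary state sequence $\{S_t\}$, with values in a Polish space, such that:
\begin{itemize}
\item[(a)] $\beta(n)=O(n^{-A})$ for every $A>0$;
\item[(b)] given $\{S_t\}$, the $\xi_t$ are independent with laws $\mathcal K(S_t,\cdot)$;
\item[(c)] for all $s$ in a set $B$ with $P(S_0\in B)>0$, the law $\mathcal K(s,\cdot)$ dominates a fixed positive multiple of Lebesgue measure on a fixed interval.
\end{itemize}

\begin{Remark}\rm
A constant state gives the linear processes whose innovation density is bounded below on some interval. Stochastic volatility, hidden Markov and signal-plus-noise models have the form (b) by definition.

The $\xi_t$ may also be a geometrically $\beta$-mixing Markov chain of order $r$ whose transition density is bounded away from zero on compact sets. This covers the usual nonlinear autoregressions, threshold models and ARCH($r$) models. To see this, toss an independent coin at each time, and mark $t$ if it shows heads while the other coins within distance $r$ show tails. Let $S_t$ record whether $t$ is marked, together with $\xi_t$ if it is not, and with $(\xi_{t+u})_{0<|u|\le r}$ if it is. Marked times are more than $r$ apart. Given the states, the marked $\xi_t$ are therefore independent, each with density proportional to a product of $r+1$ transition densities. This gives (b) and (c). Since $S_t$ depends on a finite window, (a) holds as well.
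\end{Remark}

The mixing coefficients of $\{\xi_t\}$ are at most $\beta(n)$. By the covariance inequality for mixing sequences, a joint cumulant of order $r<p$ of the $\xi_t$ is $O(\beta(n)^{1-r/p})$, where $n$ is the largest gap between its ordered times. The same bound holds for truncations of the $\xi_t$. In particular $\sum_h|h||\gamma^\xi_h|<\infty$, and $f$ is Lipschitz. Since $f=|\Psi|^2f_\xi$ with $\Psi(\lambda)=\sum_n\psi_ne^{-in\lambda}$, both $|\Psi|$ and $f_\xi$ are bounded away from zero.

If (C) holds for every $p$, all cumulants of $\{X_t\}$ are summable, even when weighted by the lags. Then (\ref{eq:fold}) gives, for $r\ge2$ and any placement of complex conjugates,
\begin{equation}
\label{eq:ycum}
\max_{s_1}\sum_{s_2,\ldots,s_r=1}^b|\cum(y_{s_1},\ldots,y_{s_r})|\le C_r\,q^{1-r/2}\le C_r .
\end{equation}
A cumulant of products is a sum of products of cumulants over indecomposable partitions (Brillinger, 1981, Theorem 2.3.2). So for centered $y_s$ satisfying (\ref{eq:ycum}), the sum over $s$ of a fixed polynomial in finitely many $y_{s+h}$ and $\bar y_{s+h}$ has all its cumulants of order $O(b)$.

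\subsection{Two reductions}

Fix $\epsilon>0$. Our basic condition on the subsample size is
\begin{equation}
\label{eq:range}
b\le T^{1-2/p-\epsilon}.
\end{equation}
Set $m=\lceil T^{\epsilon/100}\rceil$ and $M=mT^{1/p}$. Then (\ref{eq:range}) implies
\begin{equation}
\label{eq:scales}
q\ge c\,m^{100},\qquad M^2/q\le Cm^{-98},\qquad Tq^{-p/2}\le Cm^{-100}.
\end{equation}
Here and below, $T$ is large, and the positive constants $c,C$ depend only on the process, $p$ and $\epsilon$. A quantity is {\it negligible} if it is $O(T^{-A})$ for every $A$. For example, $\beta(m)$ is negligible.

We use two standard facts about normal vectors. If $\Sigma_1\succeq\sigma^2\Id$, then
\begin{equation}
\label{eq:gausstv}
\tv\big(\mathcal N(\mu_1,\Sigma_1),\mathcal N(\mu_2,\Sigma_2)\big)\le|\mu_1-\mu_2|/\sigma+\tfrac32|\Sigma_1-\Sigma_2|/\sigma^2;
\end{equation}
see Devroye et al.\ (2018). Also, with $\Lambda_x=\exp(x\cdot N-|x|^2/2)$ and $\varphi$ bounded and measurable,
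\begin{equation}
\label{eq:shift}
\EE\varphi(x+N)=\EE[\varphi(N)\Lambda_x],\qquad \EE[\Lambda_x\Lambda_{x'}]=e^{x\cdot x'}.
\end{equation}

Part (c) of Assumption (C) is used through the splitting technique of Nummelin (1978), which Bally and Caramellino (2016) applied to limit theorems in total variation. Let $x_0$ be the midpoint of the interval in (c). Take a symmetric law $\nu$ and $\rho\in(0,1)$ such that $\rho\nu(\cdot-x_0)$ lies below the measure in (c). When $S_t\in B$, draw $\xi_t$ from this component with probability $\rho$. This gives
\begin{equation}
\label{eq:split}
\xi_t=Y_t+\chi_t\eta_t,\qquad \chi_t\in\{0,1\},\qquad \bar\chi:=\EE\chi_t=\rho P(S_0\in B),\qquad |Y_t|\le|\xi_t|+C.
\end{equation}
The $\eta_t$ are i.i.d.\ with law $\nu$. They are independent of the sequence $\omega_t=(Y_t,\chi_t)$, which is stationary with mixing coefficients at most $\beta(n)$.

In the {\it Gaussian splitting}, $\nu$ is $\mathcal N(0,m^{-2})$ conditioned on the centered interval, and $\bar\chi=c/m$. At a negligible cost in total variation, we may then take $\eta_t=\zeta_t/m$ for $1\le t\le T$, with $\zeta_t$ i.i.d.\ standard normal.

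\begin{Proposition}
\label{prop:frame}
Assume (C) and (\ref{eq:range}), and take any splitting (\ref{eq:split}). Outside an event of negligible probability, the following holds for all good pairs $(j,k)$ and all intervals $I\subset\{1,\ldots,T\}$, where $e_t=(e_{j,t},e_{k,t})\in\RR^{4b}$:
\begin{gather*}
\Big\|\sum_{t\in I}e_te_t'-\frac{|I|}{2T}\Id\Big\|\le\frac C{\sqrt q},\qquad
\Big\|\sum_{t\in I}(\chi_t-\bar\chi)e_te_t'\Big\|\le\frac{Cm^2}{\sqrt q},\\
\Big\|\sum_{t=1}^TY_t^2\mathbf 1\{|Y_t|\le M\}e_te_t'\Big\|\le C .
\end{gather*}
\end{Proposition}

\paragraph{Proof of Proposition \ref{prop:frame}.}
In the coordinates (\ref{eq:fold}), a matrix $\sum_tw_te_te_t'$ is block diagonal, with the $4\times4$ block $q^{-1}\sum_{t\equiv s}w_tu_tu_t'$ for column $s$. Here $u_t$ lists the real and imaginary parts of $e^{-2\pi ijt/T}$ and $e^{-2\pi ikt/T}$. The entries of $u_tu_t'-\frac12\Id$ are linear combinations of $e^{2\pi int/T}$ with $n\in\{\pm2j,\pm2k,\pm j\pm k\}$. The first bound now follows from (\ref{eq:geom}).

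For the other two, divide each column into its $m$ residue classes modulo $mb$. Within a class, the $\omega_t$ are within $q\beta(m)$ of independent variables in total variation. By Hoeffding's inequality, the sum of an entry of $(\chi_t-\bar\chi)u_tu_t'$ over the part of a class in $I$ exceeds $m\sqrt q$ in absolute value with negligible probability. By Bernstein's inequality, the sum of $Y_t^2\mathbf 1\{|Y_t|\le M\}$ over a class exceeds its mean by $q/m$ with probability at most $\exp\{-cq/(mM)^2\}+q\beta(m)$. This is negligible by (\ref{eq:scales}). Add over the classes, and take a union bound over the polynomially many cases. $\quad\Box$

\medskip
The second reduction removes the linear filter. Let $V_j=\sum_{t=1}^T\xi_te_{j,t}$, and let $\Psi_j$ multiply coordinate $\ell$ by $\Psi(2\pi(\ell q+j)/T)$.

\begin{Proposition}
\label{prop:filter}
Assume (C) and (\ref{eq:range}). For every good pair,
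\[
\tv\big((\DFT^{(j)},\DFT^{(k)}),\,(\Psi_jV_j,\Psi_kV_k)\big)\le Cm^{-2}.
\]
\end{Proposition}

\paragraph{Proof of Proposition \ref{prop:filter}.}
None of the frequencies is zero modulo $2\pi$, so $\mu$ drops out. Write the two vectors as $\sum_{t\in\ZZ}\xi_tc_t$ and $\sum_{t\in\ZZ}\xi_t\tilde c_t$. At frequency $\lambda$, the coordinates of $c_t$ and $\tilde c_t$ are
\[
T^{-1/2}e^{-it\lambda}\sum_{n:\,1\le t+n\le T}\psi_ne^{-in\lambda}
\qquad\mbox{and}\qquad
T^{-1/2}e^{-it\lambda}\Psi(\lambda)\mathbf 1\{1\le t\le T\}.
\]
For each $n$, there are at most $2|n|$ values of $t$ such that exactly one of $t$ and $t+n$ lies in $\{1,\ldots,T\}$. Hence $\sum_t|c_t-\tilde c_t|\le Cq^{-1/2}$. Also $|c_t|+|\tilde c_t|\le Cq^{-1/2}$.

Use the Gaussian splitting, and condition on everything except $\zeta_1,\ldots,\zeta_T$. Both vectors are then normal. The expected distance between their means is at most $Cq^{-1/2}$. Their covariance matrices are $m^{-2}\sum_{t=1}^T\chi_tc_tc_t'$ and $m^{-2}\sum_{t=1}^T\chi_t\tilde c_t\tilde c_t'$, which differ by at most $C/q$ in the norm $|\cdot|$. On the event of Proposition \ref{prop:frame}, the second matrix is at least $cm^{-3}\Id$. The result follows from (\ref{eq:gausstv}) and (\ref{eq:scales}). $\quad\Box$

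\section{Skip-sampling: the consistency criteria and their range}
\label{se:main}

Let $\mathcal H_n:\CC^n\to\RR$ be arbitrary measurable maps. The estimator of a parameter $\theta$ is $\widehat\theta_T=\mathcal H_T(\DFT)$, and the skip-sample statistics are $\widehat\theta_b^{(j)}=\mathcal H_b(\DFT^{(j)})$. The symmetrization of a skip-sample described by MP, if used, is regarded as part of $\mathcal H_b$.

\medskip
\noindent{\bf Assumption (A)}: The distribution function $J_T$ of the root $a_T(\widehat\theta_T-\theta)$ converges weakly to a distribution function $J$, where $a_T$ is regularly varying with a positive index.

\medskip
\noindent The skip-sampling distribution, its oracle version, and the mean of the latter are
\begin{gather*}
L_{b,T}(x)=q^{-1}\sum_{j=1}^q\mathbf 1\{a_b(\widehat\theta_b^{(j)}-\widehat\theta_T)\le x\},\qquad
U_{b,T}(x)=q^{-1}\sum_{j=1}^q\mathbf 1\{a_b(\widehat\theta_b^{(j)}-\theta)\le x\},\\
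\bar J_{b,T}(x)=q^{-1}\sum_{j=1}^qP\{a_b(\widehat\theta_b^{(j)}-\theta)\le x\}.
\end{gather*}
We write $L_{b,T}\convinp G$ for convergence in probability at every continuity point of a distribution function $G$. Skip-sampling is {\it consistent} if $L_{b,T}\convinp J$.

Theorem 1 of MP derives consistency from (A), from $b\to\infty$ and $b/T\to0$, and from a two-part Assumption (A$^*$). Part (a) requires each skip-sample root to have distribution function $J_b+o(1)$. Part (b) requires bounded functions of distinct skip-sample statistics to be asymptotically uncorrelated.

\subsection{Concentration}

\begin{Theorem}
\label{thm:conc}
Assume (C) and (\ref{eq:range}).
\begin{itemize}
\item[(i)] For every measurable $g:\CC^b\to[0,1]$, we have $\Var\big[q^{-1}\sum_{j=1}^qg(\DFT^{(j)})\big]\le CT^{-\epsilon/50}$.
\item[(ii)] For every statistic, $\EE\sup_x|U_{b,T}(x)-\bar J_{b,T}(x)|\le CT^{-\epsilon/150}$.
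\item[(iii)] Suppose also that (A) holds and $b\to\infty$. For any distribution function $G$, we have $L_{b,T}\convinp G$ if and only if $\bar J_{b,T}\to G$ weakly.
\end{itemize}
\end{Theorem}

Taking $G=J$ shows that (A$^*$)(b) can be deleted, and that (A$^*$)(a), averaged over $j$, is necessary and sufficient for consistency.

\paragraph{Proof of Theorem \ref{thm:conc}.}
For (i), it suffices to bound the variance by $Cm^{-2}$.

{\it Step 1: reduction.} The variance is an average of covariances over pairs $(j,k)$, and the pairs that are not good contribute $O(q^{-1/2})$. By Proposition \ref{prop:filter}, it is enough to treat
\[
U=q^{-1}\sum_{j\ \mathrm{good}}g_j(V_j),\qquad g_j=g\circ\Psi_j .
\]
Use the Gaussian splitting, and replace $Y_t$ by $Y_t\mathbf 1\{|Y_t|\le M\}$. The latter changes $U$ with probability at most $CTM^{-p}\le Cm^{-2}$. We may thus assume that
\[
V_j=\sum_{t=1}^T(Y_t+\chi_t\zeta_t/m)e_{j,t},\qquad |Y_t|\le M .
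\]
Let $\omega=(\omega_1,\ldots,\omega_T)$, and let $\Omega_0$ be the event on which the bounds of Proposition \ref{prop:frame} hold.

{\it Step 2: the conditional variance.} Given $\omega\in\Omega_0$, a good pair $(V_j,V_k)$ is normal with covariance matrix
\[
\tfrac12m^{-2}\bar\chi\,\{\Id+O(m^3q^{-1/2})\},
\]
where the error is in operator norm. The largest canonical correlation of $V_j$ and $V_k$ is therefore $O(m^3q^{-1/2})$. For jointly normal vectors, this number bounds the correlation between any square integrable functions of them (Kolmogorov and Rozanov, 1960). Hence $\EE\Var(U\mid\omega)\le Cm^3q^{-1/2}$.

{\it Step 3: the conditional mean.} Let $\Phi(\omega)\in[0,1]$ be the expectation of $U$ over $\zeta$. We bound its variance by a mixing version of the inequality of Efron and Stein (1981). Put $\Delta_t=\{u:t\le u<t+m,\ u\le T\}$. Let $\omega^t$ be $\omega$ with $(Y_u,\chi_u)$ reset to $(0,1)$ for $u\in\Delta_t$, and let $\EE_t$ denote expectation given $\omega_1,\ldots,\omega_t$.

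The variable $\Phi(\omega^t)$ depends only on the $\omega_u$ with $u<t$ or $u\ge t+m$. So $\EE_t\Phi(\omega^t)$ and $\EE_{t-1}\Phi(\omega^t)$ are both within $\beta(m)$, in $L^1$, of the integral of $\Phi(\omega^t)$ against the unconditional law of $(\omega_u)_{u\ge t+m}$. Since $\EE_t-\EE_{t-1}$ is a contraction in $L^2$,
\begin{equation}
\label{eq:es}
\Var\Phi=\sum_{t=1}^T\EE(\EE_t\Phi-\EE_{t-1}\Phi)^2\le2\,\EE\sum_{t=1}^T\{\Phi(\omega^t)-\Phi(\omega)\}^2+4T\beta(m).
\end{equation}

Fix $\omega\in\Omega_0$. The conditional covariance matrix $\Sigma_j$ of $V_j$ satisfies $\Sigma_j\succeq cm^{-3}\Id$. Put $\tilde g_j(x)=g_j(\sum_tY_te_{j,t}+\Sigma_j^{1/2}x)$. With new standard normal variables $\zeta_u'$, define
\[
w_u=-Y_u+(1-\chi_u)\zeta_u'/m,\qquad h_{j,t}=\Sigma_j^{-1/2}\sum_{u\in\Delta_t}w_ue_{j,u}.
\]
Passing from $\omega$ to $\omega^t$ has the same effect on the law of $V_j$ as adding $\Sigma_j^{1/2}h_{j,t}$. By (\ref{eq:shift}), $\Phi(\omega^t)-\Phi(\omega)$ is the expectation over $\zeta'$ of $A_t+B_t$, where
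\[
A_t=q^{-1}\sum_jh_{j,t}\cdot\EE_N[\tilde g_j(N)N],\qquad
B_t=q^{-1}\sum_j\EE_N\big[\tilde g_j(N)(\Lambda_{h_{j,t}}-1-h_{j,t}\cdot N)\big].
\]
The sums run over good $j$. The event $\max_u|\zeta_u'|>m$ has negligible probability, and $|A_t+B_t|\le1$. By Jensen's inequality, it is enough to bound $\sum_t(A_t^2+B_t^2)$ for fixed $\zeta'$ with $|w_u|\le1+|Y_u|$.

{\it Step 4: the linear part.} The vectors $v_j=\EE_N[\tilde g_j(N)N]$ have norm at most one. We have $A_t=\sum_{u\in\Delta_t}w_ux_u$, where $x_u=q^{-1}\sum_je_{j,u}\cdot\Sigma_j^{-1/2}v_j$. By (\ref{eq:bessel}), $\sum_ux_u^2\le Cm^3/q$. Therefore
\[
\sum_tA_t^2\le m^2(1+M)^2\sum_ux_u^2\le Cm^5M^2/q .
\]

{\it Step 5: the nonlinear part.} Fix $j$, and let $\Gamma$ be the $T\times T$ matrix with entries $h_{j,t}\cdot h_{j,u}$. Then $\max_t\Gamma_{tt}\le Cm^5M^2/q\le1$. By the Cauchy--Schwarz inequality and Proposition \ref{prop:frame},
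\[
\|\Gamma\|=\Big\|\sum_th_{j,t}h_{j,t}'\Big\|\le Cm^3\cdot m^2\Big\|\sum_uw_u^2e_{j,u}e_{j,u}'\Big\|\le Cm^5 .
\]
By (\ref{eq:shift}), the variables $\Lambda_{h_{j,t}}-1-h_{j,t}\cdot N$ have Gram matrix $\sum_{r\ge2}\Gamma^{\circ r}/r!$, where $\Gamma^{\circ r}$ is the entrywise power. Schur's inequality for positive semidefinite matrices gives $\|\Gamma^{\circ r}\|\le(\max_t\Gamma_{tt})^{r-1}\|\Gamma\|$. So the Gram matrix has norm at most $Cm^{10}M^2/q$. Since $\EE_N\tilde g_j(N)^2\le1$, this norm bounds the sum over $t$ of the squared inner products with $\tilde g_j(N)$. Averaging over $j$ gives $\sum_tB_t^2\le Cm^{10}M^2/q$.

By (\ref{eq:es}) and (\ref{eq:scales}), $\Var\Phi\le Cm^{-88}$. Together with Steps 1 and 2, this proves (i).

For (ii), apply (i) to $U_{b,T}(x)$ and $U_{b,T}(x-)$ at the quantiles of $\bar J_{b,T}$ of orders $1/n,\ldots,(n-1)/n$. By monotonicity, the expected supremum is at most $1/n+C\sqrt n/m$. Take $n=\lceil m^{2/3}\rceil$.

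For (iii), regular variation gives $a_b/a_T\to0$, so $a_b(\widehat\theta_T-\theta)\convinp0$. As in Politis and Romano (1994), the identity $L_{b,T}(x)=U_{b,T}(x+a_b(\widehat\theta_T-\theta))$ shows that $L_{b,T}\convinp G$ if and only if $U_{b,T}\convinp G$. The latter implies $\bar J_{b,T}\to G$ by bounded convergence, and the converse follows from (ii). $\quad\Box$

\begin{Remark}\rm
Part (c) of Assumption (C) cannot simply be omitted. Let the $X_t$ be independent fair signs, and let $q$ be an odd prime. Up to a multiple, the only rational linear relation among the $q$th roots of unity is that they sum to zero. So for $j\ne q$, the number $y_b$ in (\ref{eq:fold}) determines $\sum_{t\equiv b}X_t$, by a rule that does not depend on $j$, unless all the signs in that column agree. If $g$ indicates that this sum is positive, the variance in (i) tends to $1/4$.
\end{Remark}

\subsection{What skip-sampling estimates}

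It remains to identify $\bar J_{b,T}$. The {\it Whittle vector} $\mathbf Z_b=(Z_\ell)_{\ell\in R_b}$ has independent, circularly symmetric complex normal entries with $\EE|Z_\ell|^2=f(2\pi\ell/b)$. Let
\[
W_b(x)=P\{a_b(\mathcal H_b(\mathbf Z_b)-\theta)\le x\}.
\]

We compare $\DFT^{(j)}$ with $\mathbf Z_b$ by means of two normal approximations, both obtained by Stein's method. Let $V$ be a bounded, centered random vector with covariance matrix $\Sigma$, and let $G\sim\mathcal N(0,\Sigma)$. For a smooth vector field $\varphi$, put
\[
\mathcal S(\varphi)=\EE[V\cdot\varphi(V)-\operatorname{tr}(\Sigma\nabla\varphi(V))].
\]
If $g$ is smooth and bounded with bounded derivatives, differentiating along the Ornstein--Uhlenbeck semigroup gives
\begin{equation}
\label{eq:stein}
\EE g(V)-\EE g(G)=\int_0^\infty\mathcal S(\nabla g_\tau)\,d\tau,\qquad
g_\tau(v)=\EE g\big(e^{-\tau}v+\sqrt{1-e^{-2\tau}}\,G\big).
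\end{equation}

The first approximation concerns independent smooth variables. It uses matching moments in the way that the higher-order Stein kernels of Fathi (2021) do. Let $w$ be the density proportional to $(15-x^2)_+^6$, which has variance one.

\begin{Proposition}
\label{prop:bump}
Let $\eta_1,\ldots,\eta_n$ be i.i.d.\ with density $w$, and let $c_1,\ldots,c_n\in\RR^d$ satisfy $\sum_tc_tc_t'=\Id$. Then, with an absolute constant $C$,
\[
\tv\Big(\sum_t\eta_tc_t,\,N\Big)\le C\Big(\sum_t|c_t|^6\Big)^{1/2}.
\]
\end{Proposition}

\paragraph{Proof of Proposition \ref{prop:bump}.}
The function $xw(x)+w'(x)$ is orthogonal to $1$, $x$ and $x^2$. It therefore equals $h'''$ for a function $h$ that vanishes outside the support of $w$. For $k\le3$, both $h^{(k)}$ and $w^{(k)}$ are $O((15-x^2)_+^3)$, so $h^{(k)}/w$ and $w^{(k)}/w$ belong to $L^2(w)$.

Let $D$ be the matrix with columns $c_t$, so that $V=D\eta$ and $DD'=\Id$. Put $\mathbf w(x)=\prod_uw(x_u)$, and let $\mathbf w_t$ be the same product with its $t$th factor replaced by $h(x_t)$. Integration by parts gives
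\[
\mathcal S(\varphi)=\sum_t\int c_t\cdot\varphi(Dx)\,(x_t\mathbf w+\partial_t\mathbf w)\,dx=\sum_t\int c_t\cdot\varphi(Dx)\,\partial_t^3\mathbf w_t\,dx .
\]
The vector $v_t=D'c_t$ satisfies $Dv_t=c_t$ and $|v_t|=|c_t|$. On functions of $Dx$, the derivative $\partial_t$ thus agrees with the directional derivative $\partial_{v_t}$. Moving the three derivatives onto $\varphi(Dx)$ and back again, we obtain
\[
\mathcal S(\varphi)=\EE\Big[\varphi(V)\cdot\sum_tr_tc_t\Big],\qquad r_t=\frac{\partial_{v_t}^3\mathbf w_t}{\mathbf w}(\eta).
\]

By the Leibniz rule, $r_t$ is the sum over $k=0,\ldots,3$ of
\[
\binom3kv_t(t)^{3-k}\,\frac{h^{(3-k)}}w(\eta_t)\sum_{|\mathbf a|=k}\frac{k!}{\mathbf a!}\,v_t^{\mathbf a}\prod_{u\ne t}\frac{w^{(\mathbf a_u)}}w(\eta_u),
\]
where $\mathbf a$ is a multi-index on the coordinates $u\ne t$. Derivatives of $w$ integrate to zero, so products whose multi-indices have different supports are orthogonal. At most two multi-indices of a given order $k\le3$ share a support. The inner sum therefore has second moment at most $C|v_t|^{2k}$, and $\EE r_t^2\le C|c_t|^6$.

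Since $|\sum_tr_tc_t|^2\le\sum_tr_t^2$, it follows that $|\mathcal S(\varphi)|\le C(\sum_t|c_t|^6)^{1/2}\sup|\varphi|$. For $0\le g\le1$ we have $|\nabla g_\tau|\le e^{-\tau}(1-e^{-2\tau})^{-1/2}$, which is integrable in $\tau$. Now apply (\ref{eq:stein}), and take the supremum over smooth, compactly supported $g$. $\quad\Box$

\medskip
The second approximation allows dependence, but needs added normal noise. Its proof combines the successive neighborhoods of Tikhomirov (1980) with the exchange of derivatives for Hermite weights used by Bonis (2020). Note that $\sqrt b/q=b^{3/2}/T$.

\begin{Proposition}
\label{prop:smooth}
Assume (C) and (\ref{eq:range}) with $p\le8$, and fix $\sigma>0$. Let $j$ be good, let $I\subset\{1,\ldots,T\}$ be an interval, and let $V=\sum_{t\in I}\xi_te_{j,t}$. If $G$ is centered normal with the covariance matrix of $V$, then
\[
\tv(V+\sigma N,\,G+\sigma N)\le C_\sigma(\sqrt b/q+m^{-1}).
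\]
\end{Proposition}

\paragraph{Proof of Proposition \ref{prop:smooth}.}
Rescale so that $\sigma=2$, and write $e_t$ for the rescaled $e_{j,t}$. Then $\alpha:=|e_t|\le Cq^{-1/2}$ and $\|\sum_te_te_t'\|\le C$. All time indices below lie in $I$.

{\it Step 1: truncation.} Let $\bar\xi_t$ be $\xi_t\mathbf 1\{|\xi_t|\le M\}$ minus its mean. That mean is $O(M^{1-p})$. Outside an event of probability $Cm^{-p}$, replacing $\xi_t$ by $\bar\xi_t$ therefore moves $V$ by at most $C\sqrt TM^{1-p}\le C/m$.

By H\"older's inequality, each autocovariance changes by at most $CM^{2-p}$, and the lags beyond $m$ contribute a negligible amount. So the covariance matrix of $V$ changes by at most $C\sqrt b\,mM^{2-p}\le CmT^{-\epsilon}$ in the norm $|\cdot|$. By (\ref{eq:gausstv}), we may assume that $V=\sum_t\bar\xi_te_t$.

{\it Step 2: cumulants.} The cumulant tensor of $V$ of order $r$ is
\[
\kappa_r=\sum_{h_1,\ldots,h_{r-1}}\cum(\bar\xi_0,\bar\xi_{h_1},\ldots,\bar\xi_{h_{r-1}})\sum_te_t\otimes e_{t+h_1}\otimes\cdots\otimes e_{t+h_{r-1}},
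\]
where the inner sum runs over an interval. The contributions of different columns to the inner sum are orthogonal. For $r=4$, each has norm at most $q\alpha^4\le C/q$. For $r=3$, each has at most eight nonzero entries in the coordinates (\ref{eq:fold}). These are $O(q^{-3/2})$ times combinations of the sums (\ref{eq:geom}) with $n\in\{\pm j,\pm3j\}$, so the norm is again at most $C/q$. In both cases the inner sum has norm at most $C\sqrt b/q$.

If $p>4$, the absolute sums of the third and fourth cumulants of $\bar\xi_t$ are bounded. If $p\le4$, they are at most $Cm^3M^{4-p}$, because terms with a gap longer than $m$ are negligible. In that case $M\le\sqrt q$ gives
\[
m^3M^{4-p}\sqrt b/q\le m^3\sqrt T\,q^{(1-p)/2}\le m^3(Tq^{-p/2})^{1/2}\le C/m .
\]
Thus, for every $p$,
\begin{equation}
\label{eq:k34}
|\kappa_3|+|\kappa_4|\le C(\sqrt b/q+m^{-1}).
\end{equation}

{\it Step 3: the test fields.} Apply (\ref{eq:stein}) to $g(v)=P(v+2N\in E)$, where $E$ is a Borel set. Split $2N$ into independent normal parts with variances $e^{-2\tau}$ and $4-e^{-2\tau}\ge3$. Smoothing the indicator of $E$ by the second part produces a function whose gradient has norm at most one. Hence $\nabla g_\tau=e^{-\tau}\widetilde\varphi$, where $\widetilde\varphi(v)=\EE\varphi(v+N)$ for a field with $|\varphi|\le1$. It suffices to bound $\mathcal S(\widetilde\varphi)$ uniformly over such fields.

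{\it Step 4: a local expansion.} For a signed measure $\nu$ on $\RR^{2b}$ with bounded support, write
\[
\nu\Phi(v)=\int\Phi(v+x)\,\nu(dx),\qquad \nu^{[r]}=\int x^{\otimes r}\nu(dx),\qquad \Lambda_\nu=\int\Lambda_x\,\nu(dx).
\]
Put $V_{t,k}=\sum_{|u-t|\le km}\bar\xi_ue_u$. Define random signed measures, for $k=1,2,3$, by
\[
P_{t,0}=\bar\xi_t\delta_0,\qquad Q_{t,k}=P_{t,k-1}*(\delta_0-\delta_{-V_{t,k}}),\qquad P_{t,k}=Q_{t,k}-\EE Q_{t,k},
\]
and let $\nu_t=\sum_{k=1}^3\EE Q_{t,k}$. By induction, $Q_{t,k}$ and $P_{t,k}$ annihilate polynomials of degree less than $k$. By construction,
\[
P_{t,k-1}\Phi(V)=Q_{t,k}\Phi(V)+P_{t,k-1}\Phi(V-V_{t,k}).
\]
The measure $P_{t,k-1}$ has mean zero and total variation at most $CM$, and it depends on times within $(k-1)m$ of $t$. The vector $V-V_{t,k}$ depends on times farther than $km$ from $t$. Their joint law is within $3\beta(m)$ of the product law, so the last term has negligible expectation. Iterating, we obtain
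\begin{equation}
\label{eq:expand}
\EE[\bar\xi_t\Phi(V)]=\EE[\nu_t\Phi(V)]+\EE[P_{t,3}\Phi(V)]+\mbox{negligible}.
\end{equation}
This holds for $|\Phi|\le1$. Since all the vectors involved are bounded by a power of $T$, it also holds for $\Phi(v)=(z\cdot v)^n$ with $|z|=1$ and $n\le3$.

For such a polynomial, $P_{t,3}\Phi(v)$ does not depend on $v$, and so has mean zero. Thus, up to a negligible error,
\[
\EE[\bar\xi_t(z\cdot V)^n]=\sum_{r=1}^n\binom nr(\nu_t^{[r]}\cdot z^{\otimes r})\,\EE(z\cdot V)^{n-r},\qquad n=1,2,3.
\]
The joint cumulants of $\bar\xi_t$ with $r$ copies of $z\cdot V$ solve this triangular system exactly. By polarization,
\begin{equation}
\label{eq:match}
\sum_te_t\otimes\nu_t^{[r]}=\kappa_{r+1}+\mbox{negligible},\qquad r=1,2,3.
\end{equation}

Now take $\Phi=e_t\cdot\widetilde\varphi$ in (\ref{eq:expand}) and sum over $t$. We use (\ref{eq:shift}), the identity $\operatorname{tr}(\Sigma\nabla\widetilde\varphi(v))=\EE[\varphi(v+N)\cdot\Sigma N]$, and the case $r=1$ of (\ref{eq:match}). The result is
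\[
\mathcal S(\widetilde\varphi)=\EE[\varphi(V+N)\cdot(\mathcal R_1+\mathcal R_2)]+\mbox{negligible},
\]
where
\[
\mathcal R_1=\sum_t(\Lambda_{\nu_t}-\nu_t^{[1]}\cdot N)e_t,\qquad \mathcal R_2=\sum_t\Lambda_{P_{t,3}}e_t .
\]

{\it Step 5: the remainders.} Let $A$ be the sum of $|\bar\xi_u|$ over $|u-t|\le3m$, taken over the series and three independent copies of it. Then $\alpha A\le1$ by (\ref{eq:scales}), and $\EE A^2\le Cm^2$. Since $p\le8$,
\[
\EE(\alpha A)^n\le\EE(\alpha A)^p\le Cm^8q^{-p/2},\qquad n\ge8 .
\]
Represent the expectation at stage $k$ of the construction by means of the $k$th copy. Each $Q_{t,k}$ and $P_{t,k}$ is then a conditional expectation of a sum of at most $64$ point masses. Each point mass has absolute weight at most $A$ and lies within $3\alpha A$ of the origin. By the Cauchy--Schwarz and Jensen inequalities,
\begin{align*}
|\nu_t^{[r]}|^2&\le C9^r\,\EE A^2\,\EE(\alpha A)^{2r}\le C9^rm^{10}q^{-p/2},&&r\ge4,\\
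\alpha^2\,\EE|P_{t,3}^{[r]}|^2&\le C9^r\,\EE(\alpha A)^{2r+2}\le C9^rm^8q^{-p/2},&&r\ge3 .
\end{align*}

By (\ref{eq:shift}), $\EE_N[\Lambda_\nu\Lambda_{\nu'}]=\sum_r\nu^{[r]}\cdot{\nu'}^{[r]}/r!$. The measure $\nu_t$ has total mass zero, so
\[
\EE|\mathcal R_1|^2=\sum_{r\ge2}\frac1{r!}\Big|\sum_te_t\otimes\nu_t^{[r]}\Big|^2\le|\kappa_3|^2+|\kappa_4|^2+CTm^{10}q^{-p/2}.
\]
Here we used (\ref{eq:match}) for $r=2,3$, and the bound $|\sum_te_t\otimes\nu_t^{[r]}|^2\le C\sum_t|\nu_t^{[r]}|^2$ for $r\ge4$.

In $\EE|\mathcal R_2|^2$, the terms with $|t-u|>7m$ are negligible, because the $P_{t,3}$ have mean zero and depend on times within $3m$ of $t$. Since $P_{t,3}^{[r]}=0$ for $r\le2$, the remaining terms total at most
\[
Cm\sum_t\sum_{r\ge3}\alpha^2\,\EE|P_{t,3}^{[r]}|^2/r!\le CTm^9q^{-p/2}.
\]
By (\ref{eq:scales}) and (\ref{eq:k34}), we conclude that $|\mathcal S(\widetilde\varphi)|\le C(\sqrt b/q+m^{-1})$. $\quad\Box$

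\begin{Theorem}
\label{thm:whittle}
Assume (C) and (\ref{eq:range}). For every good $j$ and every statistic,
\[
\tv(\DFT^{(j)},\mathbf Z_b)+\EE\sup_x|U_{b,T}(x)-W_b(x)|\le C\big(b^{3/2}T^{-1}+b^{-1/2}+T^{-c}\big).
\]
Suppose also that (A) holds, $b\to\infty$ and $b=o(T^{2/3})$. Then skip-sampling is consistent if and only if
\begin{equation}
\label{eq:criterion}
W_b\to J\quad\mbox{weakly}.
\end{equation}
\end{Theorem}

\paragraph{Proof of Theorem \ref{thm:whittle}.}
By Theorem \ref{thm:conc}, it suffices to bound the total variation distance. We may assume that $b\le T^{2/3}$, since otherwise the bound is trivial. We may then assume that $p\le8$: if $p>8$, the hypotheses also hold with $p=8$ and $\epsilon=1/12$.

Write $\approx$ between random vectors whose laws are within $C(\sqrt b/q+m^{-1})$ in total variation, and put $e_t=e_{j,t}$. Divide $\{1,\ldots,T\}$ into consecutive intervals $I_1,I_0,I_2$, with $|I_0|=m$ and $|I_1|,|I_2|\ge T/3$. Correspondingly, write $V_j=V^{(1)}+V^{(0)}+V^{(2)}$. Let $G^{(1)}$ and $G^{(2)}$ be independent centered normal vectors with the covariance matrices of $V^{(1)}$ and $V^{(2)}$. Each of the two long intervals will supply the noise needed to apply Proposition \ref{prop:smooth} to the other.

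Use the splitting (\ref{eq:split}) with $\nu$ a fixed rescaling of $w$, so that $\bar\chi$ is a positive constant. By Proposition \ref{prop:frame}, there is a constant $\sigma>0$ such that
\[
\Cov V^{(2)}\succeq(\min f_\xi)\sum_{t\in I_2}e_te_t'\succeq\sigma^2\Id,\qquad
\Sigma_\chi:=\Var(\eta_0)\sum_{t\in I_1}\chi_te_te_t'\succeq\sigma^2\Id,
\]
the latter outside an event of negligible probability.

Condition on everything except $(\eta_t)_{t\in I_1}$, and apply Proposition \ref{prop:bump} after standardizing by $\Sigma_\chi^{-1/2}$. This replaces $\sum_{t\in I_1}\chi_t\eta_te_t$ by a $\mathcal N(0,\Sigma_\chi)$ vector, at a cost of $C(Tq^{-3})^{1/2}=C\sqrt b/q$. Write that vector as $\sigma N+N'$, where $N'$ is conditionally $\mathcal N(0,\Sigma_\chi-\sigma^2\Id)$, and set $N'=0$ on the exceptional event. With $V^*=\sum_{t\in I_1}Y_te_t+N'$, we have shown that
\begin{equation}
\label{eq:extract}
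(V^{(1)},V^{(0)},V^{(2)})\approx(V^*+\sigma N,V^{(0)},V^{(2)}).
\end{equation}

Since $\EE|V^{(0)}|\le Cmq^{-1/2}$, inequality (\ref{eq:gausstv}) allows us to drop $V^{(0)}$ from the sum. At a further cost of $\beta(m)$, we may take $V^*$ and $V^{(2)}$ to be independent. Proposition \ref{prop:smooth} on $I_2$, followed by (\ref{eq:extract}), now gives
\[
V_j\approx V^*+\sigma N+G^{(2)}\approx V^{(1)}+G^{(2)}.
\]
The vector $G^{(2)}$ has a summand distributed as $\sigma N$. Proposition \ref{prop:smooth} on $I_1$ therefore yields $V_j\approx G^{(1)}+G^{(2)}$.

The covariance matrix of $G^{(1)}+G^{(2)}$ is $\sum_{t,u}\Gamma_{tu}e_te_u'$. Here $\Gamma_{tu}=\gamma^\xi_{t-u}$ if $t$ and $u$ both lie in $I_1$ or both lie in $I_2$, and $\Gamma_{tu}=0$ otherwise. The circulant matrix with entries $\Gamma^c_{tu}=\sum_n\gamma^\xi_{t-u+nT}$ satisfies $\sum_{t,u}|\Gamma_{tu}-\Gamma^c_{tu}|\le Cm$. Substituting it changes the covariance matrix by at most $Cm/q$ in the norm $|\cdot|$.

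The DFT diagonalizes $\Gamma^c$. Moreover, no two frequencies of the skip-sample, equal or not, sum to a multiple of $2\pi$, because $2j\notin q\ZZ$. Hence $\sum_{t,u}\Gamma^c_{tu}e_te_u'$ is the covariance matrix of independent, circularly symmetric complex normal variables with variances $f_\xi(2\pi(\ell q+j)/T)$. By (\ref{eq:gausstv}) and Proposition \ref{prop:filter}, $\DFT^{(j)}$ is $\approx$ a vector of this kind with variances $f(2\pi(\ell q+j)/T)$. These differ from $f(2\pi\ell/b)$ by $O(1/b)$, so a last application of (\ref{eq:gausstv}) costs $Cb^{-1/2}$. $\quad\Box$

\begin{Remark}\rm
When $p>6$, condition (\ref{eq:range}) follows from $b=o(T^{2/3})$. Criterion (\ref{eq:criterion}) involves only independent normal variables, and it makes no reference to $q$ or $j$. The statistic need not be continuous, and $J$ need not be normal.
\end{Remark}

\subsection{Optimality of the two exponents}

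When the fourth cumulants are summable, the tri-spectral density is
\[
F(\lambda_1,\lambda_2,\lambda_3)=\sum_{h_1,h_2,h_3}\cum(X_{h_1},X_{h_2},X_{h_3},X_0)\,e^{-i(h_1\lambda_1+h_2\lambda_2+h_3\lambda_3)}.
\]
The values $F(\lambda,-\lambda,\lambda')$ are the ones that enter the variance of a spectral mean. For a linear process satisfying (C), they are nonzero unless the innovations have Gaussian kurtosis.

\begin{Theorem}
\label{thm:sharp}
\begin{itemize}
\item[(i)] Suppose that (C) holds for every $p$, and that $F(\lambda,-\lambda,\lambda')\ne0$ for some $\lambda,\lambda'$. There is a statistic that satisfies (A) and (\ref{eq:criterion}) and has the following property. Along any sequence with $b\to\infty$ and $b/T\to0$, skip-sampling is consistent if and only if $b=o(T^{2/3})$.
\item[(ii)] Let $p>2$ and $1-2/p<\vartheta<1$, and let $b\asymp T^\vartheta$. There are an i.i.d.\ series satisfying (C) with this $p$, and a statistic satisfying (A) and (\ref{eq:criterion}), such that every skip-sample root has distribution function exactly $J_b$, yet skip-sampling is inconsistent.
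\end{itemize}
\end{Theorem}

The statistic in (i) uses only the coordinates $0<\ell<b/2$, so it is unaffected by a symmetrization that retains them.

\paragraph{Proof of Theorem \ref{thm:sharp}.}
(i) Consider smooth periodic functions $\phi(\lambda)=\sum_h\phi_he^{-ih\lambda}$ supported in $(0,\pi)$ modulo $2\pi$, and put $X^\phi=\sum_h\phi_hX_{-h}$. We claim that $\phi$ can be chosen so that
\[
\kappa:=\cum(X^\phi,X^\phi,\overline{X^\phi},\overline{X^\phi})\ne0 .
\]
Otherwise, taking $\phi=\phi_1+z\phi_2$ and extracting the coefficient of $|z|^2$ would give
\[
\cum(X^{\phi_1},X^{\phi_2},\overline{X^{\phi_1}},\overline{X^{\phi_2}})=0\quad\mbox{for all }\phi_1,\phi_2 .
\]
Since $F(\lambda,-\lambda,\lambda')$ is continuous and even in each of $\lambda$ and $\lambda'$, it is nonzero at some $\lambda,\lambda'\in(0,\pi)$. Let $\phi_1$ and $\phi_2$ be narrow nonnegative bumps at these points. The last cumulant is then a positive multiple of an average of $F$ near $(\lambda,-\lambda,\lambda')$, so it is nonzero. This proves the claim.

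For $z\in\CC^b$ with inverse DFT $y$, define
\[
y_s^\phi=\sum_h\phi_hy_{s-h}=b^{-1/2}\sum_{\ell\in R_b}\phi(2\pi\ell/b)z_\ell e^{2\pi i\ell s/b},\qquad K_b(z)=b^{-1}\sum_{s=1}^b|y_s^\phi|^4 .
\]
We evaluate $K_b$ at three inputs: the Whittle vector, a good skip-sample, and the full DFT of $b$ observations. The last is (\ref{eq:fold}) with $q=1$ and $j=0$. The mean $\mu$ does not affect $y^\phi$, so we take $\mu=0$. The bound (\ref{eq:ycum}) by a constant holds for $y^\phi$ in all three cases, and hence $\Var K_b\le C/b$.

For the mean, we use
\begin{equation}
\label{eq:fourth}
\EE|y_s^\phi|^4=2(\EE|y_s^\phi|^2)^2+|\EE(y_s^\phi)^2|^2+\cum(y_s^\phi,y_s^\phi,\bar y_s^\phi,\bar y_s^\phi).
\end{equation}
For the Whittle vector, $\EE y_s\bar y_{s'}=\sum_{h\equiv s-s'}\gamma_h$, and the last two terms vanish. Call the resulting mean $k_b$.

For the other two inputs, (\ref{eq:fold}) gives
\[
\EE y_s\bar y_{s'}=q^{-1}\sum_{h\equiv s-s'}\gamma_he^{-2\pi ijh/T}n_{s,h},
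\]
where $n_{s,h}$ counts the $t$ in column $s$ with $1\le t-h\le T$. We have $\sum_s(q-n_{s,h})\le|h|$ and $|e^{-2\pi ijh/T}-1|\le2\pi|h|/b$. So the absolute differences from the Whittle covariances, summed over $(s,s')$, are bounded by a constant.

For good $j$, the sum of $e^{-4\pi ijt/T}$ over a full column is zero, and the same count gives $\sum_{s,s'}|\EE y_sy_{s'}|\le C$. For the full DFT, $y$ is real, and the circulant part of its covariance contributes nothing to $\EE(y_s^\phi)^2$, because $\phi(\lambda)\phi(-\lambda)=0$. In both cases the first two terms of (\ref{eq:fourth}) average over $s$ to $k_b+O(1/b)$.

With $\phi^{(b)}_h=\sum_n\phi_{h+nb}$, the third term averages to
\[
\frac1{qT}\sum_{t_1,\ldots,t_4}\cum(X_{t_1},\ldots,X_{t_4})\,e^{-2\pi ij(t_1+t_2-t_3-t_4)/T}\sum_{s=1}^b\phi^{(b)}_{s-t_1}\phi^{(b)}_{s-t_2}\bar\phi^{(b)}_{s-t_3}\bar\phi^{(b)}_{s-t_4}.
\]
The summand depends only on the differences of the times. By dominated convergence, the expression equals $(\kappa+o(1))/q$ as $b\to\infty$, uniformly in $q$ and $j$. Thus
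\begin{equation}
\label{eq:meanK}
\EE K_b=k_b+(\kappa+o(1))/q+O(1/b).
\end{equation}

Let $\Pi_b$ be the distribution function of $K_b(\mathbf Z_b)$. For large $b$ it is continuous, since $K_b$ is then a nonconstant polynomial. Take $\theta=0$, $a_b=\sqrt b$ and
\[
\sqrt b\,\mathcal H_b(z)=
\begin{cases}
\Pi_b(K_b(z))&\mbox{if }|K_b(z)-k_b|<|\kappa|/2,\\
\exp\{-|z_{[b/4]}|^2/f(\pi/2)\}&\mbox{otherwise.}
\end{cases}
\]
For the full DFT, (\ref{eq:meanK}) with $q=1$ shows that the second case occurs with probability tending to one. The ordinate $z_{[b/4]}$ is asymptotically circular complex normal with variance $f(\pi/2)$ (Brillinger, 1981, Theorem 4.4.1). So (A) holds with $J$ uniform on $[0,1]$. For the Whittle vector, the first case occurs with probability tending to one, so (\ref{eq:criterion}) holds. Theorem \ref{thm:whittle} gives consistency when $b=o(T^{2/3})$.

Conversely, suppose that skip-sampling is consistent. Then $\bar J_{b,T}\to J$; this direction of Theorem \ref{thm:conc}(iii) uses only $b\to\infty$ and $b/T\to0$. Draw $j$ uniformly from the good indices. By (\ref{eq:meanK}), the first case occurs with probability tending to one, so $\Pi_b(K_b(\DFT^{(j)}))$ is asymptotically uniform. Hence the Kolmogorov distance between the laws of
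\[
\sqrt b\,\{K_b(\DFT^{(j)})-k_b\}\qquad\mbox{and}\qquad\sqrt b\,\{K_b(\mathbf Z_b)-k_b\}
\]
tends to zero. The second variable has mean zero and bounded variance, so the first is tight. Given $j$, the first has bounded variance and mean $(\kappa+o(1))\sqrt b/q+o(1)$. Tightness forces $\sqrt b/q$ to be bounded. Both variables are then bounded in $L^2$, so the difference of their means tends to zero. Thus $\sqrt b/q\to0$, that is, $b=o(T^{2/3})$.

(ii) Choose $p'>p$ with $1-2/p'<\vartheta$. Let the $X_t$ be i.i.d.\ and symmetric, with $P(|X_t|>x)=x^{-p'}$ for $x\ge1$. Let $s^*(z)$ be the first $s\in\{1,\ldots,b\}$ that maximizes $|y_s|$. Take $\theta=0$, $a_b=\sqrt b$ and $\sqrt b\,\mathcal H_b(z)=s^*(z)/b$. For the full DFT, for every skip-sample, and for the Whittle vector, the $|y_s|$ are i.i.d.\ with a continuous law. In each case $s^*$ is exactly uniform on $\{1,\ldots,b\}$. This proves all the assertions except inconsistency, with $J$ uniform on $[0,1]$.

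Choose $c>0$ so small that $2p'c<\vartheta$ and $M_0:=T^{1/p'-c}\ge\sqrt q$ for large $T$. The following three events have probability tending to one.
\begin{itemize}
\item No column contains two observations with $|X_t|>M_0$. Indeed, the expected number of such pairs is at most $bq^2M_0^{-2p'}=T^{2p'c}/b\to0$.
\item For all $j$ and $s$, the observations with $|X_t|\le M_0$ contribute at most $M_0\log^2T$ in modulus to $\sqrt q\,y_s$. This follows from Bernstein's inequality.
\item The two largest values of $|X_t|$ differ by more than $3M_0\log^2T$. Indeed, after division by $T^{1/p'}$ they converge jointly to almost surely distinct limits.
\end{itemize}
On these events, every skip-sample has $s^*$ equal to the column of the largest $|X_t|$. Thus $L_{b,T}$ is a point mass with probability tending to one, and it cannot converge to $J$. $\quad\Box$

\medskip
Theorems \ref{thm:conc} and \ref{thm:sharp}(ii) leave open the boundary case $b=T^{1-2/p+o(1)}$.

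\section{Examples: periodogram-based statistics}
\label{se:examples}

By Theorem \ref{thm:conc}, the limit of the skip-sampling distribution can be found from a single skip-sample, even when $b$ is far beyond $T^{2/3}$. Throughout this section, we assume that (C) holds for every $p$, that $b\to\infty$, and that $b\le T^{1-\epsilon}$ for some $\epsilon>0$. Then (\ref{eq:range}) holds with a large $p$ and a smaller $\epsilon$.

\subsection{Spectral means}

Let $g$ be a real function of bounded variation on $[-\pi,\pi]$. Following MP, write $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^\pi g(\lambda)\,d\lambda$ and $g^\star(\lambda)=g(\lambda)+g(-\lambda)$. The spectral mean $\theta=\langle gf\rangle$ is estimated through
\[
\mathcal H_n^g(z)=n^{-1}\sum_{\ell=1}^{[n/2]}g^\star(2\pi\ell/n)|z_\ell|^2 .
\]
By Theorem 5.10.1 of Brillinger (1981), Assumption (A) holds with $a_T=\sqrt T$ and $J=\mathcal N(0,v_0+v_1)$, where
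\[
v_0=\langle gg^\star f^2\rangle,\qquad v_1=\frac1{(2\pi)^2}\int_{-\pi}^\pi\int_{-\pi}^\pi g(\lambda)g(\lambda')F(\lambda,-\lambda,\lambda')\,d\lambda\,d\lambda' .
\]
The skip-sampling variance estimator $\widehat v_b$ is the variance of the distribution $L_{b,T}$, which equals that of $U_{b,T}$.

\begin{Corollary}
\label{cor:means}
Under the assumptions of this section, $L_{b,T}\convinp\mathcal N(0,v_0)$ and $\widehat v_b\convinp v_0$. Each of the two estimators is therefore consistent if and only if $v_1=0$.
\end{Corollary}

\paragraph{Proof of Corollary \ref{cor:means}.}
Let $z=\DFT^{(j)}$ with $2j\notin q\ZZ$, and put $\lambda_\ell=2\pi\ell/b$. As in Theorem 2 of MP, the cumulant formula of Brillinger (1981, Theorem 4.3.2) gives, uniformly in the indices,
\[
\EE|z_\ell|^2=f(\lambda_\ell)+O(1/b),\qquad
\Cov(|z_\ell|^2,|z_k|^2)=\mathbf 1\{\ell=k\}\{f(\lambda_\ell)^2+O(1/b)\}+O(1/T).
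\]
For a real Riemann integrable function $u$, the variable
\[
D(u)=b^{-1/2}\sum_{\ell\in R_b}u(\lambda_\ell)(|z_\ell|^2-\EE|z_\ell|^2)
\]
thus has variance tending to $\langle u^2f^2\rangle$. If $u$ is a trigonometric polynomial, $\sum_\ell u(\lambda_\ell)|z_\ell|^2$ is a finite linear combination of the sums $\sum_sy_{s+h}\bar y_s$. By (\ref{eq:ycum}), the $r$th cumulant of $D(u)$ is then $O(b^{1-r/2})$, so $D(u)$ is asymptotically normal. Approximation in $L^2$ extends this to $u=g^\star\mathbf 1_{(0,\pi]}$, for which $\langle u^2f^2\rangle=v_0$.

Since $g$ has bounded variation, the bias of $\widehat\theta_b^{(j)}$ is $O(1/b)$. Along any sequence of such $j$, the root therefore converges in law to $\mathcal N(0,v_0)$, and its second moment tends to $v_0$. At most two indices have been excluded, and the same cumulant formula shows that their roots have bounded second moments. Theorem \ref{thm:conc} now gives the convergence of $U_{b,T}$ and $L_{b,T}$.

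We have also shown that $\int x^2\,d\bar J_{b,T}\to v_0$. Together with weak convergence, this gives
\[
\lim_{A\to\infty}\limsup_{T\to\infty}\EE\int_{|x|>A}x^2\,dU_{b,T}(x)=0 .
\]
The first two moments of $U_{b,T}$ therefore converge in probability to $0$ and $v_0$. $\quad\Box$

\begin{Remark}\rm
For $v_1=0$, Corollary 2 of MP gives consistency of $\widehat v_b$ under summable cumulants, $b=o(\sqrt T)$, and an unverified covariance condition on the squared roots. Within the class (C), Corollary \ref{cor:means} removes that condition, allows $b$ up to $T^{1-\epsilon}$, and covers the whole distribution. When $v_1\ne0$, a correction such as those of Meyer et al.\ (2020) or Yu et al.\ (2023) is needed.
\end{Remark}

\subsection{Ratio statistics}

Let $g_1$ and $g_2$ be real functions of bounded variation with $\langle g_2f\rangle\ne0$. The ratio $\theta=\langle g_1f\rangle/\langle g_2f\rangle$ is estimated through $\mathcal H_n=\mathcal H_n^{g_1}/\mathcal H_n^{g_2}$, which we set to zero if the denominator vanishes. Define $v_0$ and $v_1$ as above with $g=g_1-\theta g_2$. By Slutsky's theorem, (A) holds with $J=\mathcal N(0,(v_0+v_1)/\langle g_2f\rangle^2)$.

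\begin{Corollary}
\label{cor:ratio}
Under the assumptions of this section, $L_{b,T}\convinp\mathcal N(0,v_0/\langle g_2f\rangle^2)$. Skip-sampling is thus consistent for a ratio statistic if and only if $v_1=0$. In particular, it is consistent when the $\xi_t$ are i.i.d.
\end{Corollary}

\paragraph{Proof of Corollary \ref{cor:ratio}.}
When the denominator is nonzero, the $j$th root equals $\sqrt b\,\mathcal H_b^g(\DFT^{(j)})/\mathcal H_b^{g_2}(\DFT^{(j)})$. Since $\langle gf\rangle=0$, the preceding proof shows that, along any sequence of good $j$, the numerator converges in law to $\mathcal N(0,v_0)$ and the denominator converges in probability to $\langle g_2f\rangle$. Theorem \ref{thm:conc} gives the first claim. For i.i.d.\ $\xi_t$, the function $F(\lambda,-\lambda,\lambda')$ is a constant multiple of $f(\lambda)f(\lambda')$, so $v_1$ is a multiple of $\langle gf\rangle^2=0$. $\quad\Box$

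\begin{thebibliography}{99}

\bibitem{bc} Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance, {\it Bernoulli} {\bf 22}, 2442--2485.

\bibitem{bnb} Bera, S., Nordman, D.J. and Bandyopadhyay, S. (2025). Frequency domain resampling for gridded spatial data, arXiv:2504.19337.

\bibitem{bonis} Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem, {\it Probab. Theory Related Fields} {\bf 178}, 827--860.

\bibitem{brill} Brillinger, D.R. (1981). {\it Time Series: Data Analysis and Theory}, Holden-Day, San Francisco.

\bibitem{dj} Dahlhaus, R. and Janas, D. (1996). A frequency domain bootstrap for ratio statistics in time series analysis, {\it Ann. Statist.} {\bf 24}, 1934--1963.

\bibitem{dmr} Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians, arXiv:1810.08693.

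\bibitem{es} Efron, B. and Stein, C. (1981). The jackknife estimate of variance, {\it Ann. Statist.} {\bf 9}, 586--596.

\bibitem{fathi} Fathi, M. (2021). Higher-order Stein kernels for Gaussian approximation, {\it Studia Math.} {\bf 256}, 241--258.

\bibitem{fh} Franke, J. and H\"ardle, W. (1992). On bootstrapping kernel spectral estimates, {\it Ann. Statist.} {\bf 20}, 121--145.

\bibitem{fl} Freedman, D. and Lane, D. (1980). The empirical distribution of Fourier coefficients, {\it Ann. Statist.} {\bf 8}, 1244--1251.

\bibitem{hz} Hurvich, C.M. and Zeger, S.L. (1987). Frequency domain bootstrap methods for time series, New York University Working Paper.

\bibitem{kp} Kirch, C. and Politis, D.N. (2011). TFT-bootstrap: resampling time series in the frequency domain to obtain replicates in the time domain, {\it Ann. Statist.} {\bf 39}, 1427--1470.

\bibitem{kr} Kolmogorov, A.N. and Rozanov, Yu.A. (1960). On strong mixing conditions for stationary Gaussian processes, {\it Theory Probab. Appl.} {\bf 5}, 204--208.

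\bibitem{lahiri} Lahiri, S.N. (2003). A necessary and sufficient condition for asymptotic independence of discrete Fourier transforms under short- and long-range dependence, {\it Ann. Statist.} {\bf 31}, 613--641.

\bibitem{mp} McElroy, T.S. and Politis, D.N. (2022). Skip-sampling: subsampling in the frequency domain, arXiv:2212.08160. Published in {\it Biometrika} {\bf 111} (2024), 1241--1256. Results are cited by their numbers in the arXiv version.

\bibitem{mpk} Meyer, M., Paparoditis, E. and Kreiss, J.-P. (2020). Extending the validity of frequency domain bootstrap methods to general stationary processes, {\it Ann. Statist.} {\bf 48}, 2404--2427.

\bibitem{num} Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains, {\it Z. Wahrsch. Verw. Gebiete} {\bf 43}, 309--318.

\bibitem{pw} Peligrad, M. and Wu, W.B. (2010). Central limit theorem for Fourier transforms of stationary processes, {\it Ann. Probab.} {\bf 38}, 2009--2022.

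\bibitem{pr} Politis, D.N. and Romano, J.P. (1994). Large sample confidence regions based on subsamples under minimal assumptions, {\it Ann. Statist.} {\bf 22}, 2031--2050.

\bibitem{prw} Politis, D.N., Romano, J.P. and Wolf, M. (1999). {\it Subsampling}, Springer, New York.

\bibitem{rkp} Rademacher, D., Kreiss, J.-P. and Paparoditis, E. (2026). Frequency domain bootstrap for functional time series, arXiv:2608.25765.

\bibitem{sw} Shao, X. and Wu, W.B. (2007). Asymptotic spectral theory for nonlinear time series, {\it Ann. Statist.} {\bf 35}, 1773--1801.

\bibitem{sr} Subba Rao, S. (2018). Orthogonal samples for estimators in time series, {\it Journal of Time Series Analysis} {\bf 39}, 313--337.

\bibitem{tik} Tikhomirov, A.N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables, {\it Theory Probab. Appl.} {\bf 25}, 790--809.

\bibitem{ykn} Yu, H., Kaiser, M.S. and Nordman, D.J. (2023). A subsampling perspective for extending the validity of state-of-the-art bootstraps in the frequency domain, {\it Biometrika} {\bf 110}, doi:10.1093/biomet/asad006.

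\end{thebibliography}
\end{document}
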